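\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{mathptmx}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\HB}{\hfill$\Box$}
\newcommand{\Proof}{\noindent\textbf{Proof.}\ }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defined}[theorem]{Definition}
\newenvironment{definition}{\begin{defined}\rm}{\end{defined}}
\newtheorem{exa}[theorem]{Example}
\newenvironment{example}{\begin{exa}\rm}{\end{exa}}

\title{Unique Outcomes in Social Networks with Competing Products:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the threshold model of Apt and Markakis the nodes of a finite network
have fixed thresholds and choose irrevocably among several products. We give
a short proof of their theorem that the outcome is unique precisely when the
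last network of the contraction sequence is not ambivalent. We show that
both conditions say the same thing: the sets of nodes that the products
reach, each spreading on its own, are pairwise disjoint. The proof needs one
induction, and it concerns a single product.

The argument also yields a criterion for uniqueness that refers only to the
graph, the product sets and the thresholds, as Apt and Markakis asked for.
Finally, it gives short proofs of their characterizations of the networks in
which all nodes can (respectively, must) adopt a given product.
\end{abstract}

\section{Introduction}

\subsection{Background}

Threshold models, which go back to \cite{Gra78} and \cite{Sch78}, describe
how a product spreads through a population: an agent takes it up once enough
of its neighbours have done so. With one product the order of the decisions
is immaterial. The process always stops at the least set that contains the
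initial adopters and persuades nobody else. This is an instance of the least
fixed point principle \cite{Tar55}. The complements of such sets are, in
essence, the cohesive sets of \cite{Mor00}; see also
\cite[Chapter~19]{EK10}.

With several products the order does matter, because an agent won by one
product is lost to the others. In \cite{AM11} and \cite{AM14} Apt and
Markakis introduced a model of this situation and determined when a given
product can take over the network, when it must do so, and when the outcome
is unique. The last result is the central one. Its terms are explained in
Section~\ref{sec:unique}.

\medskip\noindent
\textbf{Theorem} (\cite[Theorem~5.3]{AM14}).\footnote{Our numbering of, and
comments on, \cite{AM14} refer to its arXiv version.}
\emph{The outcome of a network is unique if and only if the last network of
its contraction sequence is not ambivalent.}
\medskip

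In \cite{AM11} this is stated without proof, for product independent
thresholds. The only proof we know of is that of \cite{AM14}, and it works
by transforming reduction sequences. For one implication the adoptions of a
product are erased from the contraction sequence. For the other, each
maximal sequence is recursively rearranged into a `fast run', which is
compared with the contraction sequence at their first difference. In the
same paper the authors ask for a structural characterization, not phrased in
terms of contraction sequences.

A related question arises in tile self-assembly. In \cite{ACG02} uniqueness
of the terminal assembly is tested by growing one assembly and then looking
for a position that could have received a different tile. This is analogous
to the test for ambivalence.

\subsection{Contributions}

We prove the above theorem in its full generality, without transforming
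reduction sequences or comparing them step by step. Let $C_t$ be the set of
nodes that product $t$ can reach. By the one-product argument, $C_t$ is the
least set closed under the adoption rule for $t$ (Lemma~\ref{lem:closed}).
Our main observation is that, in the absence of ambivalence, the adopters of
$t$ in a final network form such a closed set, and hence are exactly $C_t$.
The theorem follows in a few lines (Theorem~\ref{thm:main}), and so does a
structural characterization (Corollary~\ref{cor:structural}).

Lemma~\ref{lem:closed} and Theorem~\ref{thm:main} make up the entire proof.
The rest of Section~\ref{sec:reachable} and Section~\ref{sec:unavoidable}
derive the other two characterizations of \cite{AM14} from the same lemma and
can be skipped. No result from the literature is used in our proofs. We do
not treat the hardness results or the network transformations of \cite{AM14}.

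The lemma itself is the standard fact recalled above. Moreover, the idea of
letting one product spread alone appears in
\cite[Theorems~6.2 and~6.3]{AM14}, where it serves to compute the maximum
spread, and a similar induction occurs in \cite[Lemma~4.3]{AM14}. What we
add is the disjointness criterion and its link with ambivalence.

\section{Preliminaries}

We use the model of \cite{AM14}. Let $G=(V,E,w)$ be a weighted directed
graph with $n$ nodes, without loops or parallel edges. The \bfe{neighbours}
of a node $i$ form the set $N(i):=\{j \mid (j,i)\in E\}$. The weights
$w_{ji}$ are non-negative and $\sum_{j\in N(i)}w_{ji}\le 1$.

A \bfe{network} $(G,P,p,\theta)$ consists of $G$, a finite set $P$ of
\bfe{products}, a non-empty set $p(i)\subseteq P$ for each node $i$, and a
\bfe{threshold} $\theta(i,t)\in(0,1]$ for each $t\in p(i)$. Only the product
sets change over time, so we name a network by its third component.
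Throughout, $p$ is the initial network, and $q$, $q'$, $r$ are networks
obtained from it by shrinking product sets.

Node $i$ \bfe{adopted} $t$ in $q$ if $q(i)=\{t\}$. We write $q^t$ for the
set of these nodes. We say that a set $X\subseteq V$
\bfe{supports $t$ at $i$} if $t\in p(i)$ and
\[
N(i)=\emptyset \quad\text{or}\quad
\sum_{j\in N(i)\cap X}w_{ji}\ \ge\ \theta(i,t).
\]
Support is \emph{monotone}: it is inherited by all supersets of $X$.

\begin{definition}\mbox{}
\begin{itemize}
\item Node $i$ \bfe{can adopt} $t$ in $q$ if $t\in q(i)$, $|q(i)|\ge2$ and
$q^t$ supports $t$ at $i$.
\item In a \bfe{reduction} $q\to q'$ one or more nodes each adopt a product
that they can adopt in $q$, and the other nodes keep their product sets.
\item A network is \bfe{reachable} if zero or more reductions lead to it from
$p$. It is \bfe{final} if it is reachable and has no reduction.
\item If $q$ is the only final network, then $q$ is \bfe{unavoidable} and $p$
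admits a \bfe{unique outcome}. \HB
\end{itemize}
\end{definition}

Two facts are immediate from the definition.
\begin{description}
\item[(F1)] In a reachable network $q$ each node $i$ either adopted a product
from $p(i)$ or has $q(i)=p(i)$. So $q$ is determined by the sets $q^t$,
$t\in P$, and these are pairwise disjoint.
\item[(F2)] A reduction shrinks none of the sets $q^t$ and enlarges at least
one. So all reduction sequences are finite, and each one that starts in $p$
extends to a final network in which its adoptions persist.
\end{description}

\begin{example}\label{exa:four}
The following network is modelled on \cite[Figure~2]{AM14}. It has nodes
$a,b,c,d$, with $p(a)=\{s\}$, $p(b)=\{t\}$ and $p(c)=p(d)=\{s,t\}$. All
thresholds are $\frac12$ and the weighted edges are
\[
a \xrightarrow{\ 1\ } c \xrightarrow{\ 1/2\ } d \xleftarrow{\ 1/2\ } b .
\]
Node $c$ eventually adopts $s$. Node $d$ may adopt $t$ at once, or wait for
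$c$ and adopt $s$. So there are two final networks. \HB
\end{example}

\section{Reachable outcomes}\label{sec:reachable}

We first describe how far a single product can get. Let
\[
C_t:=\{i\in V \mid i\in q^t \text{ for some reachable network } q\}.
\]
In Example~\ref{exa:four} we have $C_s=\{a,c,d\}$ and $C_t=\{b,d\}$.

\begin{definition}
A set $X\subseteq V$ is \bfe{$t$-closed} if $p^t\subseteq X$ and $X$ contains
every node at which it supports $t$. \HB
\end{definition}

\begin{lemma}\label{lem:closed}
For each product $t$, $C_t$ is the least $t$-closed set. Moreover, $C_t=r^t$
for any network $r$ obtained from $p$ by adopting only $t$, for as long as
possible.
\end{lemma}

\Proof
Let $X$ be $t$-closed, so that $p^t\subseteq X$. If $q^t\subseteq X$, then by
monotonicity $X$ supports $t$ at each node that can adopt $t$ in $q$, and so
contains this node. Thus reductions preserve the inclusion $q^t\subseteq X$,
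and by induction $C_t\subseteq X$.

Now take $r$ as in the statement; it exists by (F2). Suppose that $r^t$
supports $t$ at some $i\notin r^t$. Then $r(i)=p(i)$, and this set contains
$t$ and differs from $\{t\}$. So $i$ can adopt $t$ in $r$, contrary to the
choice of $r$. As $p^t\subseteq r^t$, the set $r^t$ is therefore $t$-closed.
Hence $C_t\subseteq r^t\subseteq C_t$.
\HB
\medskip

As a first application, consider the network $[t]$ in which all nodes adopted
$t$. Let $G_{p,t}$ be $G$ without the edges that enter $p^t$. Following
\cite{AM14}, call $G_{p,t}$ \bfe{$(\theta,t)$-well-structured} if there is a
map $\mathtt{level}:V\to\mathbb{N}$ such that each node $i$ that has a
neighbour in $G_{p,t}$ satisfies
\begin{equation}\label{equ:level}
\sum_{j\in N(i)\,\mid\,\mathtt{level}(j)<\mathtt{level}(i)}w_{ji}
\ \ge\ \theta(i,t).
\end{equation}

\begin{theorem}[{\cite[Theorem~3.2]{AM14}}]\label{thm:reachable}
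The network $[t]$ is reachable iff $t$ belongs to every $p(i)$ and $G_{p,t}$
is $(\theta,t)$-well-structured.
\end{theorem}

\Proof
$(\Rightarrow)$ We argue as in \cite{AM14}. The first condition holds by
(F1). Given $p=q_0\to\dots\to q_m=[t]$, let $\mathtt{level}(i)$ be the least
$k$ with $i\in q_k^t$. A node $i$ with a neighbour in $G_{p,t}$ has a level
$k\ge1$, and $q_{k-1}^t$ supports $t$ at $i$. This is (\ref{equ:level}).

\smallskip\noindent
$(\Leftarrow)$ By Lemma~\ref{lem:closed} it is enough to show that $C_t=V$.
Otherwise take a node $i\notin C_t$ of least level. As $C_t$ is $t$-closed,
$i\notin p^t$ and $N(i)\neq\emptyset$, so (\ref{equ:level}) applies to $i$.
All nodes of lower level lie in $C_t$, so $C_t$ supports $t$ at $i$. Hence
$i\in C_t$, a contradiction.
\HB

\section{Unavoidable outcomes}\label{sec:unavoidable}

The lemma also tells us when a reachable $[t]$ is the only possible outcome.

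\begin{theorem}[{\cite[Theorem~4.1]{AM14}}]
The network $[t]$ is unavoidable iff $t$ belongs to every $p(i)$, $G_{p,t}$
is $(\theta,t)$-well-structured, and $p(i)=\{t\}$ for each node $i$ without
neighbours.
\end{theorem}

\Proof
$(\Rightarrow)$ Theorem~\ref{thm:reachable} gives the first two conditions.
A node without neighbours that is offered a second product can adopt it,
which by (F2) leads to a final network other than $[t]$.

\smallskip\noindent
$(\Leftarrow)$ Let $s\neq t$. By the first and third conditions, and because
thresholds are positive, the empty set is $s$-closed. So $C_s=\emptyset$.
Each final network $r$ is thus obtained by adopting only $t$, and
$r^t=C_t=V$ by Lemma~\ref{lem:closed} and Theorem~\ref{thm:reachable}.
\HB

\section{Unique outcomes}\label{sec:unique}

We now come to the main theorem. It uses the following notions from
\cite{AM14}.

\begin{definition}
Let $q$ be a reachable network.
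\begin{itemize}
\item Node $i$ \bfe{can switch} to $t$ in $q$ if it adopted in $q$ a product
other than $t$, while $t\in p(i)$ and
$\sum_{j\in N(i)\cap q^t}w_{ji}\ge\theta(i,t)$.
\item $q$ is \bfe{ambivalent} (given $p$) if some node can adopt two different
products in $q$, or can switch in $q$.
\item A reduction $q\to q'$ is \bfe{fast} if all nodes that can adopt a
product in $q$ take part in it. \HB
\end{itemize}
\end{definition}

A reachable network that is neither final nor ambivalent has exactly one fast
reduction, so the following sequence is well defined.

\begin{definition}
The \bfe{contraction sequence} starts in $p$, proceeds by fast reductions,
and stops at the first network that is final or ambivalent. \HB
\end{definition}

The theorem of Apt and Markakis is the equivalence of $(i)$ and $(iv)$ below.

\begin{theorem}\label{thm:main}
For every network $(G,P,p,\theta)$ the following are equivalent:
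\begin{enumerate}[(i)]
\item $p$ admits a unique outcome,
\item the sets $C_t$, $t\in P$, are pairwise disjoint,
\item no reachable network is ambivalent,
\item the last network of the contraction sequence is not ambivalent.
\end{enumerate}
\end{theorem}

\Proof
We begin with an observation.

\smallskip\noindent
\textbf{Claim.} \emph{If $q$ is final and neither $p$ nor $q$ is ambivalent,
then $q^t=C_t$ for all $t$.}

\smallskip\noindent
We have $p^t\subseteq q^t\subseteq C_t$, so by Lemma~\ref{lem:closed} it is
enough to check that $q^t$ is $t$-closed. Suppose it supports $t$ at some
$i\notin q^t$. Since $q$ is final, $i$ cannot adopt $t$, so by (F1) it
adopted some $s\in p(i)$ with $s\neq t$. If $N(i)\neq\emptyset$, then $i$ can
switch to $t$ in $q$. If $N(i)=\emptyset$, then $i$ can adopt both $s$ and
$t$ in $p$. Both are excluded, which proves the Claim.

\medskip\noindent
$(i)\Rightarrow(ii)$ If $q$ is the only final network, then $C_t=q^t$ for all
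$t$ by (F2). These sets are pairwise disjoint.

\smallskip\noindent
$(ii)\Rightarrow(iii)$ Let $q$ be reachable. The set $C_t$ includes $q^t$ and
is $t$-closed, so it contains every node that in $q$ adopted $t$, can adopt
$t$, or can switch to $t$. A node that made $q$ ambivalent would thus lie in
$C_t$ for two different products $t$.

\smallskip\noindent
$(iii)\Rightarrow(i)$ By the Claim all final networks $q$ have the same sets
$q^t$, so by (F1) they coincide.

\smallskip\noindent
$(iii)\Rightarrow(iv)$ The last network of the contraction sequence is
reachable.

\smallskip\noindent
$(iv)\Rightarrow(ii)$ By the stopping rule the last network $q$ is final, and
neither $p$ nor $q$ is ambivalent. By the Claim the sets $C_t=q^t$ are
pairwise disjoint.
\HB
\medskip

The proof does not use the fact that the reductions are fast. If $p$ is not
ambivalent, then \emph{any} one final network settles the matter: the outcome
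is unique iff that network is not ambivalent.

The Claim also takes care of a case that is not discussed in the proof in
\cite{AM14}. There the first difference between a fast run and the
contraction sequence is attributed to a node that adopts different products
at that step. But in a fast run a node may also wait for a product that
arrives later, as $d$ does in Example~\ref{exa:four}. To exclude this one has
to use the assumption that no node can switch.

Condition $(ii)$ can be expressed without any mention of reductions.

\begin{corollary}\label{cor:structural}
A network $(G,P,p,\theta)$ admits a unique outcome iff there are pairwise
disjoint, possibly empty, sets $X_t\subseteq V$, $t\in P$, such that whenever
$t\in p(i)$ and $i\notin X_t$,
\[
|p(i)|\ge2,\qquad N(i)\neq\emptyset \qquad\text{and}\qquad
\sum_{j\in N(i)\cap X_t}w_{ji}<\theta(i,t).
\]
\end{corollary}

\Proof
The displayed condition says that each $X_t$ is $t$-closed. By
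Lemma~\ref{lem:closed} such sets can be chosen pairwise disjoint iff the sets
$C_t$ are pairwise disjoint.
\HB
\medskip

In other words, the outcome is unique exactly when each product can be given
a territory of its own from which it cannot break out. This also explains why
the counter-based test of \cite{AM14} works. We give a variant of it, for a
graph presented by its adjacency matrix and with arithmetic at unit cost.

\begin{theorem}[{\cite[Theorem~5.4]{AM14}}]
Uniqueness of the outcome can be decided in time $O(n^2+n|P|)$.
\end{theorem}

\Proof
For each $i$ and $t\in p(i)$ set a counter $S_{i,t}$ to $0$, and give $i$ the
label $t$ if $p(i)=\{t\}$ or $N(i)=\emptyset$. Then process each labelled
node $j$ once, as follows. If its label is $t$, then for each edge $(j,i)$
with $t\in p(i)$ add $w_{ji}$ to $S_{i,t}$, and give $i$ the label $t$ if now
$S_{i,t}\ge\theta(i,t)$. Answer No as soon as a node has two different labels,
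and Yes if this never happens.

Since $C_t$ is $t$-closed, only its members receive the label $t$. So after
No the sets $C_t$ are not pairwise disjoint. After Yes the sets $X_t$ of nodes
labelled $t$ satisfy Corollary~\ref{cor:structural}. The initialization takes
time $O(n^2+n|P|)$, and processing a node takes time $O(n)$.
\HB

\section{Conclusions and future work}

All three characterizations of \cite{AM14} follow from the description of
$C_t$ as a least closed set. In particular, the outcome is unique exactly
when no two products, each spreading alone, reach a common node.

We end with one direction for further work.

\paragraph{Networks with several outcomes}
When the sets $C_t$ overlap, they still bound the spread of each product, but
they need not describe any one final network. Indeed, with at least three
products it is co-NP-complete to decide whether a given node must adopt a
given product \cite[Theorem~6.2]{AM14}. It is natural to ask which
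restrictions on the overlaps make this problem tractable.

\end{document}
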